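\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}\def\C{\mathbb C}\def\N{\mathbb N}
\def\F{\mathbb F}\def\G{\mathbb G}\def\T{\mathbb T}
\def\bH{\mathbf H}\def\calL{\mathcal L}\def\calG{\mathcal G}
\def\calA{\mathcal A}\def\calC{\mathcal C}\def\calS{\mathcal S}
\def\1{\mathbf 1}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Regularity and feedback for positive systems]{Regularity and admissible feedback for positive infinite-dimensional linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study positive $L^p$-well-posed linear systems on Banach lattices, $1\le p<\infty$, with transfer function $\bH$ and a feedback operator $K\ge0$. All such systems with a given output space are strongly regular if and only if $p=1$ or that space has order continuous norm. On arbitrary lattices, a positive admissible feedback preserves positivity and strong regularity. Our main result concerns systems whose input and output space is an infinite-dimensional $L^q$-space, $1\le q\le\infty$. The condition $r(K\bH(\mu))<1$ for large $\mu$ implies admissibility, for all such systems and all $K\ge0$, if and only if $p=q$ or $p=1$. In the other cases, and on every non-reflexive lattice when $p>1$, we construct a positive well-posed system whose transfer function is quasinilpotent and tends to zero in norm, but whose closed-loop operator generates no $C_0$-semigroup. We apply the affirmative results to Staffans--Weiss perturbations and to transport networks.
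\end{abstract}

\maketitle

\section{Introduction}
This paper is about closing a positive feedback loop around a system of the form
\begin{subequations}\label{system}
\begin{align}
\dot z(t)&=Az(t)+Bu(t),\qquad t>0,\qquad z(0)=x,\\
y(t)&=Cz(t)+Du(t),\qquad t>0.
\end{align}
\end{subequations}
The state, input and output spaces $X,U,Y$ are Banach lattices, $A$ generates a positive semigroup, and $B,C$ are positive and possibly unbounded. We work with $L^p$-well-posed systems \cite{Staf}, where $1\le p<\infty$, and write $\F$ for the input-output map and $\bH$ for the transfer function.

The feedback theory of Weiss and Staffans \cite{WF,Staf} for the law $u=Ky+v$ rests on two properties. The first is \emph{regularity}: $\bH(\mu)$ has a limit $D$ as $\mu\to+\infty$. The second is \emph{admissibility} of $K$: the operator $I-K\F$ is invertible on $L^p([0,\tau];U)$. Outside Hilbert spaces the second property is hard to verify, because the available information usually concerns $\bH$ and not $\F$.

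El Gantouh \cite{E} developed this theory for positive systems. He showed that weak and strong regularity coincide \cite[Theorem 4.1]{E}. His feedback theorem \cite[Theorem 4.2]{E} states that the closed-loop system is positive and strongly regular under five hypotheses. These are strong regularity of the open-loop system, order continuity of the norm of $Y$, existence of a positive inverse of $I-K\F$, a spectral condition on the closed-loop control operator, and
\begin{equation}\tag{S}\label{S}
r(K\bH(\mu))<1\quad\text{for some (hence all) sufficiently large }\mu\in\R .
\end{equation}
We strengthen both theorems. Throughout, $K$ is a positive operator. There are three aims:
\begin{itemize}
\item[(1)] to determine the output spaces for which regularity is automatic;
\item[(2)] to remove the superfluous hypotheses from the feedback theorem;
\item[(3)] to decide when \eqref{S} alone implies admissibility.
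\end{itemize}
The answers are as follows.

(1) Every positive $L^p$-well-posed system with output space $Y$ is strongly regular if and only if $p=1$ or $Y$ has order continuous norm (Theorem \ref{T.reg}). The case $p=1$ is known \cite[Corollary 4.1]{E}, and sufficiency of order continuity is a short monotonicity argument. The converse uses the Hardy--Littlewood maximal theorem.

(2) If $I-K\F$ has a positive inverse, then the closed-loop system is positive, and it is strongly regular exactly when the open-loop system is (Theorem \ref{T.loop}). Nothing is required of the lattices or of the feedthrough.

(3) This is the main part of the paper. Condition \eqref{S} is equivalent to the existence of a positive inverse of $I-K\F$ if one of $U,Y$ is $p$-convex and one of them is $p$-concave. The same holds if $p=1$ and one of them is $q$-convex for some $q>1$ (Theorem \ref{T.test}). In particular, if $Y$ is an $L^p$-space, then \eqref{S} by itself gives every conclusion of \cite[Theorem 4.2]{E}. On the Lebesgue scale this cannot be improved (Corollary \ref{C.main}):
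\begin{quote}
\emph{Let $U=Y$ be an infinite-dimensional $L^q$-space, $1\le q\le\infty$. Then \eqref{S} implies admissibility, for all positive $L^p$-well-posed systems and all $K\ge0$, if and only if $p=q$ or $p=1$.}
\end{quote}
The counterexamples (Theorem \ref{T.counter}) also exist on every non-reflexive lattice when $p>1$. They satisfy $r(\bH(\mu))=0$ for all $\mu$, and $\|\bH(\mu)\|\to0$ as $\operatorname{Re}\mu\to+\infty$. Their closed-loop operator is resolvent positive and has empty spectrum, but is not a generator.

Let us compare this with earlier work. Positive well-posed systems go back to Wintermayr \cite{Wint}, and admissibility of positive $B$ and $C$ is studied further in \cite{AGPS}. For zero feedthrough and $K=I$, the closed-loop conclusion in (2) is recorded in \cite[Proposition 3.1]{EZZ}; see also \cite[Lemma 2.1]{EM}. Both statements assume weak regularity and a time-domain condition on $\F$.

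Conditions of type \eqref{S} are known to give generation on AL- and AM-spaces \cite{Voigt,BJVW} and under an inverse resolvent estimate \cite{EZZL}; the Hilbert lattice case is noted in \cite{E}. The closest results are those of Barbieri and Engel \cite{BE}. They treat perturbations factored through an AL-space with $B$ bounded, through an AM-space with $C$ bounded, or through $\R^N$. Corollary \ref{C.pert} allows any $L^p$-space, with $B$ and $C$ both unbounded and $L^p$-admissible. Theorem \ref{T.counter} shows that for $p>1$ no other infinite-dimensional Lebesgue space can be allowed.

The convex/concave case of Theorem \ref{T.test} relies on the convolution inequality of Weis \cite{Weis}, which Rozendaal and Veraar \cite{RV} extended to convex and concave lattices. We reprove it in the form we need, where no kernel is given. Resolvent positive operators that are not generators were found by Arendt \cite{Arendt}. What is new in Theorem \ref{T.counter} is that one arises by feedback from a positive well-posed system with vanishing high-frequency gain.

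Section \ref{Sec2} contains estimates for positive input-output maps. Regularity is treated in Section \ref{Sec3} and feedback in Section \ref{Sec4}. The counterexample is built in Section \ref{Sec5}, and Section \ref{Sec6} concerns transport networks.

\medskip
\textbf{Notations and preliminaries.} Banach lattices are real, and are complexified in spectral statements; see \cite{LT,MN}. We write $r(P)$ for the spectral radius of $P$ and $p'$ for the conjugate exponent. In a Banach lattice $E$,
\begin{equation}\label{krivine}
\Big(\sum_i|v_i|^p\Big)^{1/p}=\sup\Big\{\sum_i\alpha_iv_i:\ \|\alpha\|_{p'}\le1\Big\}
\end{equation}
for every finite family $(v_i)$. The lattice is \emph{$p$-convex} if the norm of this element is at most a constant times $(\sum\|v_i\|^p)^{1/p}$, and \emph{$p$-concave} if the reverse inequality holds up to a constant \cite[Section 1.d]{LT}. An $L^q$-space is $q$-convex and $q$-concave. The norm of $E$ is order continuous if and only if every decreasing positive sequence converges, and if and only if every order bounded disjoint sequence tends to zero \cite[Theorem 2.4.2]{MN}. In particular, $p$-concave lattices with $p<\infty$ have order continuous norm.

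An $L^p$-well-posed system $\Sigma=(\T,\Phi,\Psi,\F)$ has state $z(t)=T(t)x+\Phi_tu$ and output $y=\Psi x+\F u$. It is \emph{positive} if all these operators are positive. Its generating operators are $A$, $B\in\calL(U,X_{-1})$ and $C\in\calL(D(A),Y)$, where $X_{-1}$ is the extrapolation space. We put $\omega_*:=\max\{0,\omega_0(A)\}$, where $\omega_0(A)$ is the growth bound, and $C_\Lambda x:=\lim_{\mu\to+\infty}C\mu R(\mu,A)x$ whenever the limit exists.

Let $L^p_\omega$ be the space of functions $u$ on $\R_+$ with $e^{-\omega\cdot}u\in L^p$. We denote by $\calC_p(E,F)$ the set of causal linear maps $\G:L^p_{loc}(\R_+;E)\to L^p_{loc}(\R_+;F)$ that commute with right shifts and are bounded on $L^p_\omega$ for some $\omega>0$. The operator induced on $L^p([0,\tau];E)$ is $\G_\tau$. We use the following facts from \cite[Chapters 2 and 4]{Staf}. Such a map is also bounded for every larger weight exponent. It has a transfer function $\hat\G$, with $\widehat{\G u}(\mu)=\hat\G(\mu)\hat u(\mu)$ for $u\in L^p_\omega$ and $\operatorname{Re}\mu>\omega$. The map $\F$ belongs to $\calC_p(U,Y)$ with any $\omega>\omega_*$, and $\bH=\hat\F$. The system is \emph{strongly} (\emph{weakly}) \emph{regular} if $Dv:=\lim_{\mu\to+\infty}\bH(\mu)v$ exists in norm (weakly) for all $v\in U$.

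An operator $K\in\calL(Y,U)$ is an \emph{admissible feedback} if $I-K\F_\tau$ is invertible for some $\tau>0$. Following \cite{E}, we call $K\ge0$ a \emph{positive admissible feedback} if this inverse is positive. For admissible $K$, the inverse $\mathbb J:=(I-K\F)^{-1}$ exists in $\calC_p(U,U)$, and the closed-loop system $\Sigma^K$ is the $L^p$-well-posed system given by
\begin{equation}\label{loop}
\begin{aligned}
T^K(t)&=T(t)+\Phi_t\mathbb JK\Psi,&\qquad\Phi^K_t&=\Phi_t\mathbb J,\\
\Psi^K&=\Psi+\F\mathbb JK\Psi,&\F^K&=\F\mathbb J;
\end{aligned}
\end{equation}
see \cite[Section 7.1]{Staf}.

\section{Positive input-output maps}\label{Sec2}
In this section $E,F$ are Banach lattices, and $\G\in\calC_p(E,F)$ is positive and bounded on $L^p_\omega$. For $v\in E$ let $s_v:=\G(\1_{\R_+}v)$ be the step response, extended by zero to $t<0$. Then
\begin{equation}\label{step}
s_v-s_v(\cdot-h)=\G(\1_{[0,h)}v),\qquad
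\hat\G(\mu)v=\int_0^\infty e^{-t}s_v(t/\mu)\,dt
\end{equation}
for $h>0$ and $\mu>\omega$.

\begin{lemma}\label{L.basic}
The following assertions hold.
\begin{itemize}
\item[(i)] $0\le\hat\G(\lambda)\le\hat\G(\mu)$ for $\lambda\ge\mu>\omega$.
\item[(ii)] $\limsup_{\mu\to+\infty}\|\hat\G(\mu)\|\le2\|\G_\tau\|$ for every $\tau>0$.
\item[(iii)] If $E=F$, then $r(\G):=r(\G_\tau)$ does not depend on $\tau>0$, and $\lim_{\mu\to+\infty}r(\hat\G(\mu))\le r(\G)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $v\ge0$. By the first identity in \eqref{step}, $s_v$ is positive and increasing on the set of its Lebesgue points. Now use the second identity.

(ii) Let $\mu\ge\omega+1$ and $u=\1_{[0,1/\mu)}v$. Split the Laplace integral of $\G u$ at $\tau$ and apply H\"older's inequality to both parts. This gives
\[
\frac{1-e^{-1}}{\mu}\|\hat\G(\mu)v\|\le\frac1\mu\|\G_\tau\|\|v\|+ce^{-(\mu-\omega)\tau}\|v\|,
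\]
where $c$ is the norm of $\G$ on $L^p_\omega$. Multiply by $\mu$ and let $\mu\to+\infty$.

(iii) The numbers $\|\G_\tau^n\|$ increase with $\tau$, hence so does $r(\G_\tau)$. Moreover, $\G_{2\tau}$ is a triangular $2\times2$ block operator with both diagonal entries equal to $\G_\tau$, so $r(\G_{2\tau})=r(\G_\tau)$. The limit exists by (i). By (ii) applied to $\G^n$, it is at most $(2\|\G_\tau^n\|)^{1/n}$ for every $n$.
\end{proof}

The next lemma is the version of the inequality from \cite{Weis,RV} that we need.

\begin{lemma}\label{L.conv}
Let $E$ be $p$-convex and $F$ be $p$-concave, and let $M$ be the product of the two constants. Then $\|\G_\tau\|\le Me^{\mu\tau}\|\hat\G(\mu)\|$ for all $\tau>0$ and $\mu>\omega$.
\end{lemma}
\begin{proof}
Let $h=\tau/N$ and $I_k=[kh,(k+1)h)$ for $0\le k<N$. Define positive operators by $G_kv:=h^{-1}\int_{I_k}\G(\1_{I_0}v)\,dt$. For $v\ge0$,
\[
\sum_{k<N}G_kv\le\frac{e^{\mu\tau}}h\int_0^\infty e^{-\mu t}\G(\1_{I_0}v)(t)\,dt\le e^{\mu\tau}\hat\G(\mu)v .
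\]
Let $u=\sum_j\1_{I_j}v_j$ and $w=(\sum_j|v_j|^p)^{1/p}$. The mean of $\G u$ over $I_i$ is $y_i=\sum_{k\le i}G_kv_{i-k}$. If $\|\alpha\|_{p'}\le1$, then
\[
\sum_i\alpha_iy_i=\sum_kG_k\sum_{i\ge k}\alpha_iv_{i-k}\le\sum_kG_kw .
\]
So \eqref{krivine} gives $(\sum_i|y_i|^p)^{1/p}\le e^{\mu\tau}\hat\G(\mu)w$. By concavity and convexity,
\[
\Big(\sum_i\|y_i\|^p\Big)^{1/p}\le Me^{\mu\tau}\|\hat\G(\mu)\|\Big(\sum_j\|v_j\|^p\Big)^{1/p}.
\]
This is the asserted bound for $\mathbb E_h\G_\tau\mathbb E_h$, where $\mathbb E_h$ averages over the intervals $I_k$. The contractions $\mathbb E_h$ tend strongly to the identity as $N\to\infty$, and the lemma follows.
\end{proof}

For $p=1$, convexity of the input space already forces $\G$ to be close to its feedthrough on short intervals.

\begin{lemma}\label{L.one}
Let $p=1$. Then $Dv:=\lim_{\mu\to+\infty}\hat\G(\mu)v$ exists for all $v\in E$. If $E$ is $q$-convex for some $q\in(1,\infty]$, then $\|\G_\tau-D\|\to0$ as $\tau\to0$.
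\end{lemma}
\begin{proof}
By \eqref{step}, the function $t\mapsto h^{-1}\int_{t-h}^ts_v$ has variation at most $\|\G_\tau\|\|v\|$ on $[0,\tau]$. It converges to $s_v$ almost everywhere as $h\to0$. Hence $s_v$ has a right-continuous version on $\R_+$ of locally bounded variation, with
\[
\operatorname{Var}(s_v;[0,1])\le\|\G_2\|\|v\|.
\]
This version is linear in $v$, and increasing if $v\ge0$. By \eqref{step}, $\hat\G(\mu)v\to s_v(0)=:Dv$.

Put $V(t)=\operatorname{Var}(s_v;[0,t])$ for $t\ge0$ and $V(t)=0$ for $t<0$. For $0\le a<b\le\tau$,
\[
\|(\G_\tau-D)(\1_{[a,b)}v)\|_{L^1}\le\int_0^\tau\big(V(t-a)-V(t-b)\big)\,dt\le(b-a)V(\tau).
\]
Since step functions are dense and $v=v_+-v_-$, we get $\|\G_\tau-D\|\le2\nu(\tau)$, where
\[
\nu(\tau):=\sup\{\operatorname{Var}(s_v;[0,\tau]):\ v\ge0,\ \|v\|\le1\}.
\]
The function $\nu$ is increasing. Suppose that $\nu(\tau)>c>0$ for all $\tau$. By right continuity at $0$, we can choose inductively disjoint compact intervals $J_k\subset(0,1]$ and positive vectors $v_k$ in the unit ball with $\operatorname{Var}(s_{v_k};J_k)>c$. Let $v=v_1\vee\dots\vee v_N$. Since $s_{v-v_k}$ is increasing, the increments of $s_v$ dominate those of $s_{v_k}$. Therefore
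\[
Nc\le\operatorname{Var}(s_v;[0,1])\le\|\G_2\|\|v\|\le\|\G_2\|MN^{1/q},
\]
where $M$ is the $q$-convexity constant. This is false for large $N$.
\end{proof}

Both of our counterexamples use the usual shift realization, which we now describe. Call $\calG\in\calL(L^p(\R;U),L^p(\R;Y))$ a \emph{delay operator} if it commutes with translations and if $\calG w=0$ on $(a,b)$ whenever $w=0$ on $(a-1,b)$. We write $w_t(s):=w(t+s)$ for $s\in[-1,0]$.

\begin{lemma}\label{L.delay}
Let $\calG$ be a positive delay operator. There is a positive $L^p$-well-posed system with state space $X=L^p([-1,0];U)$ whose input-output map is $\calG$, restricted to functions supported in $\R_+$. Moreover, there is a positive $\Gamma\in\calL(W^{1,p}([-1,0];U),Y)$ such that
\[
(\calG w)(t)=\Gamma w_t\quad(w\in W^{1,p}(\R;U)),\qquad\bH(\mu)v=\Gamma(e^{\mu\cdot}v).
\]
\end{lemma}
\begin{proof}
Given $x$ and $u$, let $w$ equal $0$ on $(-\infty,-1)$, $x$ on $(-1,0)$ and $u$ on $\R_+$. Set $z(t)=w_t$ and $y=(\calG w)|_{\R_+}$. These maps are positive, causal and bounded, and for $u=0$ the state evolves by the left shift semigroup. The state and output after time $\tau$ depend only on $z(\tau)$ and the later input, in a translation invariant way. So they define a positive $L^p$-well-posed system.

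As $\calG$ commutes with translations, it maps $W^{1,p}(\R;U)$ boundedly into $W^{1,p}(\R;Y)$. Put $\Gamma f:=(\calG\tilde f)(0)$, where $\tilde f\in W^{1,p}(\R;U)$ extends $f$. To see that this is well defined, split an extension of $f=0$ into its parts on $(-\infty,-1)$ and $(0,\infty)$. Their images are continuous and vanish for $t>0$ and $t<0$, respectively, so both vanish at $0$. Using a bounded positive extension operator shows that $\Gamma$ is bounded and positive. Finally, for $u\in C_c^\infty((0,\infty);U)$ the Laplace transform of $t\mapsto\Gamma u_t$ is $\Gamma(e^{\mu\cdot}\hat u(\mu))$.
\end{proof}

In this realization $Af=f'$ with the boundary condition $f(0)=0$, and $\sigma(A)=\emptyset$. The input is the boundary value $z(t)(0)$, and the output is $\Gamma z(t)$.

\section{Regularity of positive systems}\label{Sec3}
The following theorem identifies the output spaces for which regularity need not be assumed.

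\begin{theorem}\label{T.reg}
Let $Y$ be a Banach lattice and $p\in[1,\infty)$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] Every positive $L^p$-well-posed system with output space $Y$ is strongly regular.
\item[(ii)] Every such system with $U=\R$ is weakly regular.
\item[(iii)] $p=1$, or $Y$ has order continuous norm.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (iii). If $p=1$, apply Lemma \ref{L.one}. Otherwise, for $v\ge0$ the vectors $\bH(\mu)v$ are positive and decrease with $\mu$ by Lemma \ref{L.basic}, so they converge in norm. This proves (i), and (i) clearly implies (ii).

Now let $p>1$ and suppose that the norm of $Y$ is not order continuous. There are disjoint vectors $0\le y_n\le y$ with $\|y_n\|\ge\eta>0$. For a convergent real sequence $\alpha$ with limit $\alpha_\infty$, put
\[
j(\alpha):=\alpha_\infty y+\sum_{n\ge1}(\alpha_n-\alpha_\infty)y_n .
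\]
Since $\sum_{n\le N}y_n\le y$, the series converges in norm. The partial sums equal $\alpha_\infty(y-\sum_{n\le N}y_n)+\sum_{n\le N}\alpha_ny_n$. Hence $j$ is positive, and $\|j(\alpha)\|\le\|\alpha\|_\infty\|y\|$. For $w\in C_c(\R)$ define the continuous function
\[
(\calG w)(t):=j\Big(\Big(n\int_{t-1/n}^tw(s)\,ds\Big)_{n\ge1}\Big).
\]
Its norm is bounded pointwise by a multiple of the Hardy--Littlewood maximal function of $w$. As $p>1$, $\calG$ extends to a positive delay operator from $L^p(\R)$ to $L^p(\R;Y)$.

The system given by Lemma \ref{L.delay} has $\bH(\mu)=j((\beta_n(\mu))_n)$, where $\beta_n(\mu)=\frac n\mu(1-e^{-\mu/n})$. We have $\beta_n(\mu)\to1$ as $n\to\infty$, and $\beta_n(\mu)\downarrow0$ as $\mu\to+\infty$. Thus, for $0<\lambda<\mu$,
\[
\bH(\lambda)-\bH(\mu)\ge(\beta_n(\lambda)-\beta_n(\mu))y_n\ge0 .
\]
Given $\lambda$, choose $n$ with $\beta_n(\lambda)>3/4$, and then $\mu$ with $\beta_n(\mu)<1/4$. Then $\|\bH(\lambda)-\bH(\mu)\|\ge\eta/2$, so the system is not strongly regular. A positive weakly regular system is strongly regular by \cite[Theorem 4.1]{E}. Hence (ii) fails.
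\end{proof}

Under convexity and concavity assumptions, boundedness of the input-output map is automatic too. In \cite[Proposition 4.3]{E} it is a hypothesis. Consider the following setting.
\begin{itemize}
\item[{\bf(H)}] $A$ generates a positive $C_0$-semigroup on $X$, and $B$ is a positive $L^p$-admissible control operator. Put $D_\mu:=R(\mu,A_{-1})B$ and $Z:=D(A)+D_\mu U$. The linear map $\Gamma:Z\to Y$ is positive, and $C:=\Gamma|_{D(A)}$ is an $L^p$-admissible observation operator.
\end{itemize}

\begin{proposition}\label{P.wp}
Assume {\bf(H)}, with $U$ $p$-convex and $Y$ $p$-concave. Then $\dot z=A_{-1}z+Bu$, $y=\Gamma z$ is a positive $L^p$-well-posed and strongly regular system, with $\bH(\mu)=\Gamma D_\mu$.
\end{proposition}
\begin{proof}
Fix $\lambda>\omega_*$. For $u\in W^{1,p}_{loc}(\R_+;U)$ with $u(0)=0$, integration by parts gives $\Phi_tu=D_\lambda u(t)+R(\lambda,A)\Phi_t(\lambda u-u')\in Z$. So we may define
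\begin{equation}\label{Fsmooth}
(\F u)(t):=\Gamma\Phi_tu=\Gamma D_\lambda u(t)+CR(\lambda,A)\Phi_t(\lambda u-u').
\end{equation}
Let $(V_hu)(t)=h^{-1}\int_{t-h}^tu$, with $u=0$ on $(-\infty,0)$. The map $u\mapsto\Phi_\cdot u$ is bounded on $L^p_\omega$ for $\omega>\omega_*$. Hence $\F V_h$ is a positive element of $\calC_p(U,Y)$. By the resolvent identity its transfer function is $\frac{1-e^{-\mu h}}{\mu h}\Gamma D_\mu$. Lemma \ref{L.conv} now gives
\[
\|(\F V_h)_\tau\|\le Me^{\lambda\tau}\|\Gamma D_\lambda\|\qquad\text{for all }h>0.
\]
For $u$ as above, $V_hu\to u$ in $W^{1,p}([0,\tau];U)$, so $\F V_hu\to\F u$ in $L^p([0,\tau];Y)$ by \eqref{Fsmooth}. Thus $\F_\tau$ extends to a bounded operator. It is the strong limit of $(\F V_h)_\tau$, hence positive. Together with the admissibility of $B$ and $C$, this is well-posedness \cite[Lemma 4.1]{E}. Regularity follows from Theorem \ref{T.reg}.
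\end{proof}

\section{Positivity of closed-loop systems}\label{Sec4}
In this section $\Sigma$ is a positive $L^p$-well-posed system on Banach lattices $X,U,Y$, and $K\in\calL(Y,U)$ is positive. By Lemma \ref{L.basic}, $r(K\bH(\mu))$ decreases on $(\omega_*,\infty)$. So \eqref{S} means that $r(K\bH(\mu))<1$ for some $\mu>\omega_*$.

\begin{theorem}\label{T.loop}
The following assertions are equivalent:
\begin{itemize}
\item[(i)] $K$ is a positive admissible feedback.
\item[(ii)] $r(K\F)<1$.
\item[(iii)] $K$ is an admissible feedback and \eqref{S} holds.
\end{itemize}
If they hold, then $\Sigma^K$ is positive, $T^K(t)\ge T(t)$, and $\Sigma^K$ is strongly regular if and only if $\Sigma$ is. In the regular case, in particular if $p=1$ or $Y$ has order continuous norm, we have $r(KD)<1$ and
\begin{equation}\label{gen}
\begin{aligned}
A^K&=\big(A_{-1}+BK(I-DK)^{-1}C_\Lambda\big)\big|_X,&\quad B^K&=B(I-KD)^{-1},\\
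C^K_\Lambda&=(I-DK)^{-1}C_\Lambda,&D^K&=D(I-KD)^{-1}.
\end{aligned}
\end{equation}
Here $|_X$ denotes the part in $X$, and $(\lambda-A_{-1})D(C_\Lambda)$ is identified with its closed-loop analogue, as in \cite[Theorem 4.2]{E}.
\end{theorem}
\begin{proof}
The equivalence of (i) and (ii) is \cite[Lemma 4.2]{E}, and (ii) implies (iii) by Lemma \ref{L.basic}(iii).

Assume (iii). Let $0\le u\in L^p(\R_+;U)$ and $0\le\varphi\in U'$, and put $f:=\sum_{n\ge0}\langle(K\F)^nu,\varphi\rangle$, a function with values in $[0,\infty]$. For large $\mu$, monotone convergence gives
\[
\hat f(\mu)=\sum_{n\ge0}\langle(K\bH(\mu))^n\hat u(\mu),\varphi\rangle=\langle(I-K\bH(\mu))^{-1}\hat u(\mu),\varphi\rangle .
\]
The right side is the Laplace transform of $\langle\mathbb Ju,\varphi\rangle$, where $\mathbb J=(I-K\F)^{-1}$. Hence $\langle\mathbb Ju,\varphi\rangle=f\ge0$ almost everywhere. So the integral of $\mathbb Ju$ over each bounded interval is positive, and $\mathbb Ju\ge0$. This proves (i).

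Under these conditions $\mathbb J\ge0$. So \eqref{loop} shows that $\Sigma^K$ is positive and $T^K(t)\ge T(t)$. For $\mu\ge\mu_0$, with $\mu_0$ large,
\begin{equation}\label{HK}
\bH^K(\mu)=\sum_{n\ge0}\bH(\mu)(K\bH(\mu))^n .
\end{equation}
Each term is positive and decreases with $\mu$. The series therefore converges in operator norm, uniformly for $\mu\ge\mu_0$. If $\Sigma$ is strongly regular, then $0\le KD\le K\bH(\mu_0)$, so $r(KD)<1$. Passing to the limit term by term gives $\bH^K(\mu)\to D(I-KD)^{-1}$ strongly. Conversely, \eqref{HK} gives
\[
0\le\bH(\lambda)-\bH(\mu)\le\bH^K(\lambda)-\bH^K(\mu),\qquad\mu\ge\lambda\ge\mu_0,
\]
so strong regularity of $\Sigma^K$ implies that of $\Sigma$. Finally, by \cite[Theorem 7.5.3]{Staf}, the formulas \eqref{gen} hold for every strongly regular system and every admissible $K$ for which $I-KD$ is invertible.
\end{proof}

We now give conditions under which admissibility can be dropped from (iii).

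\begin{theorem}\label{T.test}
Assume one of the following:
\begin{itemize}
\item[(a)] At least one of $U,Y$ is $p$-convex and at least one of them is $p$-concave.
\item[(b)] $p=1$, and at least one of $U,Y$ is $q$-convex for some $q\in(1,\infty]$.
\end{itemize}
Then
\[
r(K\F)=\lim_{\mu\to+\infty}r(K\bH(\mu)),
\]
and in case {\rm(b)} this number equals $r(KD)$. Consequently $K$ is a positive admissible feedback if and only if \eqref{S} holds.
\end{theorem}
\begin{proof}
The inequality ``$\ge$'' is Lemma \ref{L.basic}(iii).

(a) The four maps
\[
(K\F)^n,\qquad\F(K\F)^n,\qquad(K\F)^nK,\qquad\F(K\F)^nK
\]
belong to $\calC_p(U,U)$, $\calC_p(U,Y)$, $\calC_p(Y,U)$ and $\calC_p(Y,Y)$, respectively. Lemma \ref{L.conv} applies to one of these four families; call its members $\G^{(n)}$. Fix $\tau>0$ and $\mu>\omega_*$. The map $(K\F)^{n+2}$ is obtained by multiplying $\G^{(n)}$ on both sides by maps that do not depend on $n$. Hence
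\[
\|(K\F_\tau)^{n+2}\|\le c_1\|\G^{(n)}_\tau\|\le c_2\|\widehat{\G^{(n)}}(\mu)\|\le c_3\|(K\bH(\mu))^n\|,
\]
with constants independent of $n$. Taking $n$th roots gives $r(K\F)\le r(K\bH(\mu))$.

(b) Apply Lemma \ref{L.one} to $\F$ if $U$ is $q$-convex, and to $\F K$ if $Y$ is. In both cases $\|\F_\tau K-DK\|\to0$. For fixed $n$,
\[
r(K\F)^n=r(\F K)^n\le\|(\F_\tau K)^n\|\longrightarrow\|(DK)^n\|\qquad(\tau\to0).
\]
Thus $r(K\F)\le r(KD)\le r(K\bH(\mu))$ for all $\mu>\omega_*$.

The last assertion follows from Theorem \ref{T.loop}.
\end{proof}

This yields a Staffans--Weiss perturbation theorem with no hypothesis on the input-output map and none on regularity.

\begin{corollary}\label{C.pert}
Assume {\bf(H)}, where $U=Y$ is an $L^p$-space. If $r(\Gamma D_\mu)<1$ for some $\mu>\omega_*$, then
\[
\calA:=A_{-1}+B\Gamma,\qquad D(\calA):=\{f\in Z:\ (A_{-1}+B\Gamma)f\in X\},
\]
generates a positive $C_0$-semigroup on $X$ which dominates $\T$.
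\end{corollary}
\begin{proof}
By Proposition \ref{P.wp} and Theorems \ref{T.test} and \ref{T.loop}, the closed-loop system for $K=I$ exists and $T^I(t)\ge T(t)$. The Laplace transform of \eqref{loop} gives, for large $\mu$,
\[
R(\mu,A^I)=R(\mu,A)+D_\mu(I-\Gamma D_\mu)^{-1}CR(\mu,A).
\]
For $x\in X$ and $f\in Z$, the equation $(\mu-A_{-1}-B\Gamma)f=x$ is equivalent to $f=R(\mu,A)x+D_\mu\Gamma f$. Applying $\Gamma$ shows that its unique solution is $f=R(\mu,A^I)x$. Hence $\calA=A^I$.
\end{proof}

\begin{remark}
In Greiner's boundary setting \cite{Gr}, with maximal operator $A_m$ and boundary operator $G$, one has $Z=D(A_m)$, and $\calA$ is the restriction of $A_m$ to $\ker(G-\Gamma)$. For an $L^p$ boundary space, generation in \cite[Theorem 4.3]{E} therefore holds with hypothesis (iii) there replaced by $L^p$-admissibility of $B,C$ and $r(\Gamma D_\mu)<1$.
\end{remark}

\section{Failure of the spectral condition}\label{Sec5}
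We now show that \eqref{S} does not imply admissibility in general. The example is a direct sum of finite-dimensional blocks. In the $m$th block a pulse is split $m$ times into many delayed copies, and the coordinates record which delays have been used. The copies never meet in time, so they add up in the $L^p$ sense. The transfer function adds them in the $\ell^q$ sense, which for $q>p$ gives a much smaller number.

The difficulty is to keep the direct sum bounded. For this we place the blocks on separated time scales and use a standard telescoping argument for martingales. We write $\ell^q_0:=\ell^q$ for $q<\infty$ and $\ell^\infty_0:=c_0$.

\begin{proposition}\label{P.blocks}
Let $1<p<\infty$ and $1\le q\le\infty$ with $q\ne p$. There are a partition of $\N$ into finite sets $\calS_m$, $m\ge1$, numbers $b_m>0$ with $1\ge2mb_m\to0$, and integrable kernels $k_m$ with the following properties. The kernel $k_m$ is supported in $[b_m,2b_m]$, and its values are positive matrices acting on $U_m:=\ell^q(\calS_m)$. With $Q_mu:=k_m*u$:
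\begin{itemize}
\item[(a)] Every product of $m+1$ values of $k_m$ is zero, and $\|\int k_m\|\le2^{-m}$.
\item[(b)] There is $0\le f_m\in C_c^\infty((-b_m,0);U_m)$ with $\|Q_m^mf_m\|_p>\frac14\|f_m\|_p$.
\item[(c)] For $u=(u_m)\in L^p(\R;\ell^q)$, the series $Qu:=\sum_mQ_mu_m$ converges in $L^p(\R;\ell^q_0)$, and $Q$ is bounded.
\end{itemize}
\end{proposition}
\begin{proof}
In Steps 1--3 we assume $p<q$ and put $\gamma:=1/p-1/q>0$.

\emph{Step 1: the blocks.} Set $h_0=1$. Given $h_{m-1}$, choose an integer $N=N_m\ge m^2$ with $(m/N)^\gamma\le2^{-m}$, and put
\[
b_m=\frac{h_{m-1}}{2m},\qquad\delta=2^{-N-1}b_m,\qquad h_m=\frac\delta{2m},\qquad a_j=b_m+2^j\delta\quad(1\le j\le N).
\]
Then $h_{m-1}/h_m$ is an integer larger than $1$, and
\begin{equation}\label{scales}
b_m\le a_j<a_j+h_m\le2b_m\le h_{m-1}.
\end{equation}
Let $\calS_m$ be the family of subsets of $\{1,\dots,N\}$ with at most $m$ elements. We identify the disjoint union of the $\calS_m$ with $\N$. On the unit vectors $e_S$ of $U_m$ define the weighted creation operators
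\[
P_je_S:=\begin{cases}N^{-1/p}(|S|+1)^{-1/p'}e_{S\cup\{j\}},&j\notin S,\ |S|<m,\\0,&\text{otherwise.}\end{cases}
\]
We claim that for all $v_1,\dots,v_N\in U_m$,
\begin{align}
\Big\|\sum_jP_jv_j\Big\|^p&\le\frac1N\sum_j\|v_j\|^p,\label{in1}\\
\Big\|\sum_jP_jv_j\Big\|&\le2^{-m}\max_j\|v_j\|.\label{in2}
\end{align}
Indeed, let $y=\sum_jP_jv_j$. Then $y(\emptyset)=0$, and for $S\ne\emptyset$ H\"older's inequality gives
\[
|y(S)|^p=\frac{|S|^{1-p}}N\Big|\sum_{j\in S}v_j(S\setminus\{j\})\Big|^p\le\frac1N\sum_{j\in S}|v_j(S\setminus\{j\})|^p .
\]
For fixed $j$, the map $S\mapsto S\setminus\{j\}$ is injective on the sets containing $j$. So the triangle inequality in $\ell^{q/p}$ gives \eqref{in1}. A second use of H\"older's inequality gives
\[
|y(S)|\le N^{-1/p}m^\gamma\Big(\sum_{j\in S}|v_j(S\setminus\{j\})|^q\Big)^{1/q},
\]
with a maximum if $q=\infty$. Hence $\|y\|\le N^{-1/p}m^\gamma N^{1/q}\max_j\|v_j\|$, which proves \eqref{in2}.

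Define $k_m:=h_m^{-1}\sum_j\1_{[a_j,a_j+h_m]}P_j$. With $(Vu)(t):=h_m^{-1}\int_{t-h_m}^tu$, this means
\begin{equation}\label{Qm}
(Q_mu)(t)=\sum_jP_j(Vu)(t-a_j).
\end{equation}
Each $P_j$ raises $|S|$ by one, and $\int k_m=\sum_jP_j$. Together with \eqref{in2}, this proves (a).

\emph{Step 2: the lower bound.} Let $f=\1_{[0,\delta)}e_\emptyset$ and $\psi=V^m\1_{[0,\delta)}$. Since $mh_m=\delta/2$, the function $\psi$ is supported in $[0,3\delta/2]$ and equals $1$ on $[\delta/2,\delta]$. A set with $m$ elements can be built in $m!$ orders, each with weight $N^{-m/p}(m!)^{-1/p'}$. Therefore
\[
Q_m^mf=\Big(\frac{m!}{N^m}\Big)^{1/p}\sum_{|S|=m}\psi(\cdot-a_S)e_S,\qquad a_S:=mb_m+\delta\sum_{j\in S}2^j .
\]
Distinct sets give numbers $a_S$ at distance at least $2\delta$, so the summands have disjoint supports in time. As $N\ge m^2$,
\[
\|Q_m^mf\|_p^p=\frac{m!}{N^m}\binom Nm\|\psi\|_p^p\ge\frac\delta2\prod_{i<m}\Big(1-\frac iN\Big)\ge\frac\delta4=\frac14\|f\|_p^p .
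\]
Since $p>1$, this gives $\|Q_m^mf\|_p>\frac14\|f\|_p$. Translation and approximation now yield (b). For later use, note that $Q_m^mf$ is supported in $[mb_m,(m+1)b_m]$.

\emph{Step 3: boundedness of the sum.} Let $u\in L^p(\R;\ell^q)$ and $g:=\|u(\cdot)\|$. For $m\ge0$, let $g_m$ be obtained by averaging $g$ over each interval $[nh_m,(n+1)h_m)$, $n\in\mathbb Z$. These partitions are nested. Put $d_m:=(g_m-2g_{m-1})_+$.

Since $p>1$, there is $c_p>0$ such that
\[
s^p-t^p-pt^{p-1}(s-t)\ge c_p(s-2t)_+^p\qquad(s,t\ge0).
\]
Indeed, the left side is non-negative and homogeneous of degree $p$, and for $s=1$ it has a positive minimum on $0\le t\le1/2$. Take $s=g_m$ and $t=g_{m-1}$, and integrate over $\R$. The integral of $g_{m-1}^{p-1}(g_m-g_{m-1})$ vanishes, so
\begin{equation}\label{mart}
c_p\sum_{m\ge1}\|d_m\|_p^p\le\sum_{m\ge1}\big(\|g_m\|_p^p-\|g_{m-1}\|_p^p\big)\le\|g\|_p^p .
\end{equation}

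Fix $m$. The interval $[t-h_m,t]$ is covered by the two intervals of the $m$th partition that contain its endpoints. Hence
\[
\|(Vu_m)(t)\|\le g_m(t)+g_m(t-h_m)\le\alpha(t)+\beta(t),
\]
where
\[
\alpha(t):=d_m(t)+d_m(t-h_m),\qquad\beta(t):=2g_{m-1}(t)+2g_{m-1}(t-h_m).
\]
Write $Vu_m=v^{(1)}+v^{(2)}$ with $v^{(1)}:=\frac\alpha{\alpha+\beta}Vu_m$ and $0/0:=0$. Then $\|v^{(1)}(t)\|\le\alpha(t)$ and $\|v^{(2)}(t)\|\le\beta(t)$. By \eqref{in1}, the contribution of $v^{(1)}$ to \eqref{Qm} has $L^p$-norm at most $\|\alpha\|_p\le2\|d_m\|_p$.

By \eqref{scales}, the points $t-a_j$ and $t-a_j-h_m$ lie in $[t-h_{m-1},t]$. On this interval $g_{m-1}$ takes only its values at the two endpoints. So by \eqref{in2}, the contribution of $v^{(2)}$ at time $t$ has norm at most
\[
2^{-m}\max_j\beta(t-a_j)\le4\cdot2^{-m}\big(g_{m-1}(t)+g_{m-1}(t-h_{m-1})\big).
\]
Altogether $\|Q_mu_m\|_p\le2\|d_m\|_p+8\cdot2^{-m}\|g\|_p$, and \eqref{mart} gives
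\[
\Big(\sum_m\|Q_mu_m\|_p^p\Big)^{1/p}\le\big(2c_p^{-1/p}+8\big)\|u\|_p .
\]
The blocks are disjoint and $q>p$. Hence $\|\sum_{m\in I}Q_mu_m\|_p^p\le\sum_{m\in I}\|Q_mu_m\|_p^p$ for every finite set $I$. This proves (c).

\emph{Step 4: the case $q<p$.} Here $1<p'<q'\le\infty$. Let $\tilde k_m$, $\tilde Q_m$ and $\tilde f$ be the objects of Steps 1 and 2 for the pair $(p',q')$, and put $k_m:=\tilde k_m^\top$. Then (a) holds, and $Q_m$ is the adjoint of $\tilde Q_m$ conjugated by the reflection $t\mapsto-t$. By duality, the finite direct sums of the $Q_m$ are uniformly bounded on $L^p(\R;\ell^q)$. Since $q<\infty$, functions with finitely many non-zero coordinates are dense, and (c) follows.

Choose a positive unit vector $w\in L^p(\R;U_m)$ which norms $\tilde Q_m^m\tilde f$ and is supported in $[mb_m,(m+1)b_m]$. Then $\|(\tilde Q_m^*)^mw\|_p>1/4$. Reflection, translation and approximation give (b).
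\end{proof}

We come to the main result of this section.

\begin{theorem}\label{T.counter}
Let $1<p<\infty$. Let $U$ be a Banach lattice which is not reflexive, or which has a positively complemented sublattice that is lattice isomorphic to $\ell^q$ for some $q\in[1,\infty)$ with $q\ne p$. Then there is a positive $L^p$-well-posed system as in Lemma \ref{L.delay}, with $Y=U$ and $X=L^p([-1,0];U)$, such that:
\begin{itemize}
\item[(i)] $\bH$ is entire, $\bH(\mu)$ is compact and $r(\bH(\mu))=0$ for all $\mu\in\C$, and $\|\bH(\mu)\|\to0$ as $\operatorname{Re}\mu\to+\infty$.
\item[(ii)] $r(\F)\ge2$, and the identity is not an admissible feedback.
\item[(iii)] The closed-loop operator
\[
\calA f=f',\qquad D(\calA)=\{f\in W^{1,p}([-1,0];U):\ f(0)=\Gamma f\},
\]
is densely defined, has empty spectrum and satisfies $R(\mu,\calA)\ge0$ for all $\mu\in\R$. It does not generate a $C_0$-semigroup.
\end{itemize}
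\end{theorem}
\begin{proof}
There are $q\in[1,\infty]$ with $q\ne p$ and positive operators $\iota:\ell^q_0\to U$ and $\pi:U\to\ell^q$ such that $\pi\iota$ is the inclusion. This is clear under the second assumption. A non-reflexive Banach lattice has a sublattice that is lattice isomorphic to $\ell^1$ or $c_0$ \cite[Theorem 2.4.15]{MN}. A copy of $\ell^1$ is positively complemented \cite[Proposition 2.3.11]{MN}. For a copy of $c_0$, the coordinate functionals have positive norm-preserving extensions to $U$ \cite[Proposition 1.5.7]{MN}, and these define $\pi$.

Take $Q$ from Proposition \ref{P.blocks}. Then $\calG:=2\iota Q\pi$ is a positive delay operator, and we use the system of Lemma \ref{L.delay}. Put $c:=(4\|\iota\|\|\pi\|)^{-1}$. By (b),
\begin{equation}\label{growth}
\|\calG^m\iota f_m\|_p=2^m\|\iota Q_m^mf_m\|_p\ge c\,2^m\|\iota f_m\|_p .
\end{equation}

(i) We have $\bH(\mu)=2\iota\big(\bigoplus_m\hat k_m(\mu)\big)\pi$. Since $k_m\ge0$, property (a) gives
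\[
\|\hat k_m(\mu)\|\le2^{-m}\max\{e^{-b_m\operatorname{Re}\mu},e^{-2b_m\operatorname{Re}\mu}\}.
\]
So the sum converges in operator norm, locally uniformly on $\C$, and its norm tends to $0$ as $\operatorname{Re}\mu\to+\infty$. The blocks are nilpotent matrices whose norms tend to zero. Hence their direct sum is compact and has spectral radius $0$. As $\pi\iota$ is the inclusion, the same holds for $\bH(\mu)$.

(ii) Fix $\tau>0$. For large $m$, the function $\iota f_m(\cdot-b_m)$ and its image under $\calG^m$ are supported in $[0,(2m+1)b_m]\subset[0,\tau]$. So $\|\F_\tau^m\|\ge c\,2^m$ by \eqref{growth}, and $r(\F)\ge2$. Since \eqref{S} holds for $K=I$, Theorem \ref{T.loop} shows that $I$ is not admissible.

(iii) Put $D_\mu v:=e^{\mu\cdot}v$. The solutions of $\mu f-f'=x$ are $f=R(\mu,A)x+D_\mu v$ with $v\in U$. Such an $f$ lies in $D(\calA)$ exactly when $(I-\bH(\mu))v=\Gamma R(\mu,A)x$. By (i), every $\mu\in\C$ thus belongs to $\rho(\calA)$, and
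\[
R(\mu,\calA)=R(\mu,A)+D_\mu\sum_{n\ge0}\bH(\mu)^n\,\Gamma R(\mu,A).
\]
This operator is positive for real $\mu$. For $f\in D(A)$, the vector $f+D_\mu(I-\bH(\mu))^{-1}\Gamma f$ lies in $D(\calA)$ and tends to $f$ in $X$ as $\mu\to+\infty$. Hence $D(\calA)$ is dense.

Suppose that $\calA$ generates a $C_0$-semigroup $\mathcal T$. Fix $m$ and let
\[
w:=\iota\sum_{n=0}^m(2Q_m)^nf_m\in C_c^\infty(\R;U).
\]
Since $Q_m^{m+1}=0$, we have $w=\iota f_m+\calG w$. The function $f_m$ vanishes on $[0,\infty)$. The function $\calG w$ vanishes on $(-\infty,0]$, because $k_m$ is supported in $[b_m,\infty)$. Thus $w_0=\iota f_m$, and $w(t)=\Gamma w_t$ for $t\ge0$. So $t\mapsto w_t$ is a classical solution of $\dot z=\calA z$, and $w_t=\mathcal T(t)w_0$.

Let $t_m:=2mb_m\le1$. We have $w\ge\calG^m\iota f_m\ge0$, and $\calG^m\iota f_m$ is supported in $[0,t_m]\subset[t_m-1,t_m]$. By \eqref{growth}, $\|\mathcal T(t_m)\|\ge c\,2^m$ for every $m$. This contradicts the boundedness of $\mathcal T$ on $[0,1]$.
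\end{proof}

Combining the last two sections gives the classification stated in the introduction.

\begin{corollary}\label{C.main}
Let $1\le p<\infty$, and let $U=Y$ be an infinite-dimensional $L^q$-space, $1\le q\le\infty$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] For every positive $L^p$-well-posed system with these input and output spaces, every $K\ge0$ satisfying \eqref{S} is admissible, and $\Sigma^K$ is positive and strongly regular.
\item[(ii)] The identity is an admissible feedback for every such system with $\|\bH(\mu)\|\to0$ as $\operatorname{Re}\mu\to+\infty$.
\item[(iii)] $p=q$ or $p=1$.
\end{itemize}
\end{corollary}
\begin{proof}
Assume (iii). Theorem \ref{T.test}(a) applies if $p=q$, and Theorem \ref{T.test}(b) applies if $p=1<q$. In both cases $\Sigma$ is strongly regular by Theorem \ref{T.reg}, so (i) follows from Theorem \ref{T.loop}. Clearly (i) implies (ii).

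Suppose that (iii) fails. If $q=\infty$, then $U$ is not reflexive. If $q<\infty$, a sequence of disjoint normalized indicator functions spans a copy of $\ell^q$, and averaging over their supports is a positive projection onto it. In both cases Theorem \ref{T.counter} shows that (ii) fails.
\end{proof}

\section{Application}\label{Sec6}
Let $(\Omega,\nu)$ be a $\sigma$-finite measure space, $\theta:\Omega\to(0,\infty)$ a measurable function, and $1\le p<\infty$. Let $K$ be a positive operator on $U=Y=L^p(\Omega)$. On $X=L^p(\{(s,\xi):0<s<\theta(\xi)\})$ consider
\begin{equation}\label{transport}
\begin{cases}
\partial_tz(t,s,\xi)=\partial_sz(t,s,\xi),\qquad z(0,\cdot,\cdot)=f,\\
z(t,\theta(\xi),\xi)=\big(Kz(t,0,\cdot)\big)(\xi)+v(t,\xi).
\end{cases}
\end{equation}
This covers transport without absorption on a network with scattering at the vertices, of the kind studied for $p=1$ in \cite[Section 5]{E}. There $\xi=(j,c)$ consists of an edge of length $l_j$ and a velocity $c$. The variable $s$ is position divided by velocity, $\theta=l_j/c$, and $d\nu=c\,dc$ on each edge. The argument in \cite{E} uses $\inf\theta>0$, which makes $\F_\tau$ vanish for small $\tau$. Here there may be infinitely many edges and arbitrarily short travel times.

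\begin{proposition}
The operator $K$ is a positive admissible feedback for the open-loop system of \eqref{transport} if and only if $r(Ke^{-\mu\theta})<1$ for some $\mu>0$. In that case \eqref{transport}, with output $z(t,0,\cdot)$, is a positive $L^p$-well-posed and strongly regular system with feedthrough zero.
\end{proposition}
\begin{proof}
With boundary input $u$, the open-loop state is $f(s+t,\xi)$ if $s+t<\theta(\xi)$, and $u(t+s-\theta(\xi),\xi)$ otherwise. For $y(t)=z(t,0,\cdot)$, Fubini's theorem gives
\[
\|z(t)\|^p+\int_0^t\|y(\sigma)\|^p\,d\sigma=\|f\|^p+\int_0^t\|u(\sigma)\|^p\,d\sigma .
\]
So the open-loop system is positive and $L^p$-well-posed, with $\omega_*=0$. Its transfer function is multiplication by $e^{-\mu\theta}$, which tends strongly to zero. Now apply Theorems \ref{T.test}(a) and \ref{T.loop}.
\end{proof}

The condition holds, for instance, if $\|K\1_{\{\theta<\varepsilon\}}\|<1$ for some $\varepsilon>0$. A norm condition of this type was used by Lods \cite{Lods} for free streaming.

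\section{Conclusion}
For positive $L^p$-well-posed systems, regularity is automatic precisely when $p=1$ or the output space has order continuous norm. A positive admissible feedback preserves positivity and strong regularity on all Banach lattices. Whether admissibility can be read from the transfer function depends on the input and output spaces. If both are the same infinite-dimensional $L^q$-space, it can exactly when $p=q$ or $p=1$. If both are the same non-reflexive lattice and $p>1$, it cannot. We have not characterized all pairs of Banach lattices for which \eqref{S} implies admissibility.

\end{document}
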